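# The Number of Measurements Needed for Guaranteed Single-Axis Docking and Landing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many state measurements a spacecraft needs in order to contact a target with velocity in a narrow prescribed interval. We consider motion along one axis with constant gravity toward the target, bounded matched and unmatched disturbances, and bounded thrust that exceeds gravity plus the nonzero matched disturbance bound. Measurements are exact, and the controller chooses their times. The initial state is fixed, safe, and closing faster than the minimum contact velocity. As the feasibility margin $c$ of Breeden and Panagou tends to zero, the least worst-case number of measurements follows one of three laws. For docking, and for landing without an unmatched disturbance, it is logarithmic in $1/c$, and we find it up to an additive constant. For landing with an unmatched disturbance, it is $C/c+O(\ln(1/c))$ with $C$ explicit. One thrust profile, built from a control barrier function, attains all three laws.

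## I. Introduction

A spacecraft that docks or lands must make contact at a velocity in some interval $[\gamma_1,\gamma_2]$, where $\gamma_1>0$ for docking and $\gamma_1=0$ for landing. Breeden and Panagou [1] guarantee this under bounded disturbances using Control Barrier Functions (CBFs). Their design requires a positive *feasibility margin* $c$, the part of the interval left after allowing for the unmatched disturbance. They observe that a smaller margin makes their feedback steeper, so that a digital implementation must update faster. This paper asks how much sensing the task itself demands: how many times must *any* controller measure the state?

Existing work on CBFs with intermittent updates gives sufficient conditions for safety under periodic sampling [2], self-triggered sampling [3], and impulsive actuation [4]. Counting observations is more common in differential games, going back to Melikyan and Chernous'ko [5], [6]. For pursuit with first-order dynamics, Aleem, Nowzari, and Pappas [7] achieve capture with a number of observations logarithmic in the inverse capture radius, and Maity [8] improves the constant. Geometric spacing of corrections also appears in Breakwell's statistical treatment of midcourse guidance [9]. Our logarithmic schedules share this idea. However, the pursuit results place no constraint on velocity at capture. Here, velocity must lie in a narrow interval at a contact time that the controller does not know, and bounded thrust limits how quickly errors can be corrected.

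We answer the question for a single axis, with thrust bound $\bar u$, gravity $g\ge0$, matched disturbance bound $a>0$, unmatched disturbance bound $b\ge0$, and $\bar u>g+a$. From a fixed safe state that is closing faster than $\gamma_1$, the least number $N(c)$ of exact measurements behaves as follows as $c\to0$.

| Task | $N(c)$ | Constant |
|---|---|---|
| Docking | $\dfrac{\ln(1/c)}{\ln\lambda_d}+O(1)$ | $\dfrac1{\lambda_d}=1-\dfrac{\gamma_1}{\gamma_1+2b}\Big(1-\dfrac a{\bar u}\Big)$ |
| Landing, $b=0$ | $\dfrac{\ln(1/c)}{\ln\lambda_\ell}+O(1)$ | $\lambda_\ell^2=\dfrac{(\bar u+a)(\bar u-g+a)}{a(3\bar u-g+a)}$ |
| Landing, $b>0$ | $\dfrac{2bI}{c}+O(\ln(1/c))$ | $I$ in Theorem 3 and Remark 1 |

Thus, for intervals of equal width, an unmatched disturbance makes landing exponentially more expensive than docking. Section II formulates the problem. Section III proves the three laws and extends their orders of growth to slightly varying gravity. Section IV evaluates the constants for the vehicles in [1], and Section V concludes.

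## II. Preliminaries

**Notations:** Let $x_+=\max\{x,0\}$. Inputs and disturbances are piecewise continuous and left-continuous, and derivatives at contact are taken from the left. Asymptotic statements refer to $c\downarrow0$. Constants $K,K_i$ and those in $O(\cdot)$ may depend on the fixed problem data, but not on $c$, the controller, or the disturbance signals.

**Problem Formulation:** Let $-h$ be the distance to the target, and consider

$$\dot h=v+w_x,\qquad \dot v=g+u+w_u,\qquad |u|\le\bar u,\quad |w_u|\le a,\quad |w_x|\le b. \tag{1}$$

Throughout, $a>0$, $b\ge0$, $g\ge0$, and $\bar u>g+a$. *Contact* occurs at the first time $t_f$ with $h=0$. For (1), the feasibility margin of [1] is $c=\gamma_2-\gamma_1-2b$. We fix $\gamma_1\ge0$ and let $\gamma_2$ vary with $c$.

**Definition 1 (Policy).** At time $0$ and at each measurement, a *policy* learns the trajectory so far. It then deterministically selects a wait $\tau\in(0,\infty]$ until the next measurement, and an open-loop input for that wait. A *run* is a resulting trajectory, up to contact.

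**Definition 2 (Measurement Count).** A policy is *successful* if every run makes contact in finite time with $\dot h(t_f)\in[\gamma_1,\gamma_2]$, after a bounded number of measurements in $(0,t_f)$. Let $N(c)$ be the least such bound over all successful policies, or $\infty$ if there are none.

The policies we construct use only the current state. Define

$$A=2a,\quad B=2b,\quad m=\bar u-g-a,\quad M=\bar u+g+a,\quad m'=M-A,$$

and note that $m>0$ and $M\ge m+A$. Write $\gamma_0=\gamma_1+B$ and $\gamma=\gamma_2=\gamma_0+c$. In the coordinates $d=-h$ and $q=v+b$, the system is

$$\dot d=-q+\xi,\qquad \dot q=\nu-\eta,\qquad \nu\in[-m,M],\quad \xi\in[0,B],\quad \eta\in[0,A], \tag{2}$$

with input $\nu$ and disturbances $\xi,\eta$. We assume throughout that the initial state is independent of $c$ and satisfies

$$d_0>0,\qquad \gamma_0<q_0\le\sqrt{\gamma_0^2+2md_0}. \tag{3}$$

That is, the chaser is initially closing faster than $\gamma_1$ and can still brake in time.

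**Background:** For (2), the CBF of [1] with linear potential is $H_1=-d+(q|q|-\gamma^2)/(2m)$. For $r\in\mathbb R$, let

$$Q(r)=\gamma+mr_+,\qquad P(r)=\gamma r+\tfrac12mr_+^2,\qquad R=P^{-1},$$

so that $Q(R(d))=\sqrt{\gamma^2+2md_+}$. Define $\mathcal S=\{(d,q)\in\mathbb R^2: q\le Q(R(d))\}$. For $d\ge0$, this is the safe set $\{H_1\le0\}$. No successful policy can leave it.

**Lemma 1.** *Every run of a successful policy stays in $\mathcal S$. If $\gamma_1>0$, it also has $q(t_f)\in[\gamma_0,\gamma_0+c]$.*

*Proof.* If a run leaves $\mathcal S$, then by continuity it does so before contact. Switch there to $\xi=\eta=0$. The quantity $q^2-2md$ exceeds $\gamma^2$ and has derivative $2q(\nu+m)\ge0$, so contact occurs with $\dot h>\gamma$.

Next, suppose $0<\gamma_1\le q(t_f)<\gamma_0$. Some constant $\xi_0\in[0,B]$ satisfies $0<q(t_f)-\xi_0<\gamma_1$. Since $\dot q$ is bounded, switching to $\xi=\xi_0$ shortly before $t_f$ produces contact with $\dot h<\gamma_1$. ∎

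## III. Methods

We first reduce the state to one scalar that measures progress, and describe the thrust profile. We then treat docking and landing in turn, in each case constructing a policy and proving a matching lower bound.

### 1) Progress Between Measurements

For $T,q\in\mathbb R$, let $\sigma(T,q)$ be the least $t\ge0$ with $q+Mt\ge Q(T-t)$. It is nondecreasing in $T$ and nonincreasing in $q$. Define

$$L(T,q)=\int_0^\infty\big(Q(T-t)-q-Mt\big)_+dt,\qquad G(T,q)=P(T)-L(T,q).$$

The function $G$ is continuously differentiable, with

$$\partial_qG=\sigma,\qquad \partial_TG=Q(T-\sigma)\in[\gamma,Q(T)]. \tag{4}$$

If $e=Q(T)-q\ge0$, then

$$\frac{e}{m+M}\le\sigma\le\frac eM,\qquad \frac{e^2}{2(m+M)}\le L\le\frac{e^2}{2M}. \tag{5}$$

The lower bounds are equalities when $e/(m+M)\le T$, and the upper bounds are equalities when $T\le0$.

**Definition 3 (Phase).** The *phase* of $(d,q)$ is the unique $T$ with $G(T,q)=d$. Its *merge time* is $\sigma=\sigma(T,q)$.

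Since $L\ge0$, we have $T\ge R(d)$, so $T>0$ before contact. On $\mathcal S$, it follows that $q\le Q(T)$, and hence $q+M\sigma=Q(T-\sigma)$. Differentiating $d=G(T,q)$ then gives $\dot d=(q+M\sigma)\dot T+\sigma\dot q$. Therefore

$$\dot T\ge-1\quad\text{along every solution of (2) in }\mathcal S. \tag{6}$$

Given a starting state and an input, the *leader* $(d^L,q^L)$ is the solution with $\xi=\eta=0$, continued through $d=0$. From a state in $\mathcal S$, the *barrier input* is the input for which

$$q^L(t)=\min\{q+Mt,\;Q(T-t)\}.$$

It takes the values $M$, $-m$, and $0$, in that order. Physically, it accelerates the leader onto the boundary of $\mathcal S$ and keeps it there. To describe the slowest outcome, define for $T,\tau\ge0$

$$q^*(T,\tau)=Q(T-\tau)-A\tau,\qquad J(T,\tau)=\int_0^\tau\big(q^*(T,t)-B\big)dt-L\big(T,q^*(T,\tau)\big).$$

Let $\sigma^*=\sigma(T,q^*(T,\tau))$. Since $M\ge A$, we have $\sigma^*\le\tau$. By (5) and $M\ge m+A$,

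$$(Q(T)-B)\tau-M\tau^2\le J(T,\tau)\le(Q(T)-B)\tau-\tfrac12A\tau^2. \tag{7}$$

**Lemma 2.** *Apply the barrier input from a state in $\mathcal S$ with $d>0$, phase $T$, and merge time $\sigma$. Every run stays in $\mathcal S$, and for $t\ge\sigma$ it satisfies*

$$P(T-t)\le d(t)\le P(T-t)+Bt+\tfrac12At^2,\qquad q(t)\ge q^*(T,t). \tag{8}$$

*If $\tau\ge\sigma$ and $J(T,\tau)\ge0$, then the phase and merge time at time $\tau$ satisfy $T'\le T-J(T,\tau)/Q(T)$ and $\sigma'\le\sigma^*\le\tau$.*

*Proof.* By the definition of phase, the leader is at $(P(T-t),Q(T-t))\in\mathcal S$ for $t\ge\sigma$. For $t<\sigma$, either $q^L(t)\le0$, or else $d^L(t)\ge d^L(\sigma)$ and $q^L(t)\le q^L(\sigma)$. In both cases the leader is in $\mathcal S$. Every run satisfies $0\le d-d^L\le Bt+At^2/2$ and $0\le q^L-q\le At$, which gives safety and (8).

At time $\tau$, (8) and (4) give $d\le G(T,q^*)-J\le G(T-J/Q(T),q^*)$. The remaining claims follow from the monotonicity of $G$ and $\sigma$. ∎

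All our policies use the barrier input, and all begin with the same *start-up stage*. Given $\epsilon>0$ independent of $c$, wait $\tau=\sigma$ for as long as $\sigma>\epsilon$. During this stage $\nu=M$, so $\dot q\ge m'$ and $d$ decreases. Since $q\le Q(R(d_0))$, the stage uses $O(1)$ time and $O(1)$ measurements. Any contact during it has $\gamma_0<q\le\gamma$ and is acceptable. Otherwise, the stage ends with

$$q\ge q_0,\qquad \sigma\le\epsilon,\qquad T\le R(d_0)+\epsilon=O(1). \tag{9}$$

All our lower bounds count measurements on the *trailing run*, for which $\xi\equiv B$ and $\eta\equiv A$. A *blind interval* is a time interval of this run with no measurement in its interior. Changing the disturbances from the start of a blind interval does not change the input on that interval. We also use the following counting fact.

**Lemma 3.** *Let $\lambda>1$. If $1\ge x_0>\dots>x_n\ge c$ and $x_j\le\lambda x_{j+1}\big(1+K(x_j+c/x_j)\big)$ for all $j<n$, then $n\ln\lambda\ge\ln(x_0/x_n)-2K\lambda/(\lambda-1)$.*

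*Proof.* The quantity $\ln(x_j/x_{j+1})-\ln\lambda$ is at most $K(x_j+c/x_j)$. The terms $x_j$ for which it is positive are separated by factors of at least $\lambda$. Over these terms, both $\sum x_j$ and $\sum c/x_j$ are at most $\lambda/(\lambda-1)$. ∎

### 2) Docking

Let $\kappa=\gamma_1/\gamma_0$ and $\omega=(m+m')/(m+M)=1-a/\bar u$.

**Theorem 1.** *For the system (1) with initial state (3), suppose $\gamma_1>0$, and let $\lambda_d=1/(1-\kappa\omega)$. Then*

$$N(c)=\frac{\ln(1/c)}{\ln\lambda_d}+O(1).$$

*Proof.* First, we construct a policy. Perform the start-up stage with $\epsilon=\gamma_1/(2M)$. Afterwards, wait $\tau=\min\{\tau_d,\epsilon\}$, where

$$\tau_d=\max\{\omega z,\;c/A\},\qquad z=T+\frac{c}{m+m'}.$$

Note that $At\le c+(m+m')(T-t)_+$ for $t\le\tau_d$, with equality at $\tau_d$. We show by induction that $\sigma\le\epsilon$ at each measurement, and that at all times

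$$q+m'R(d)\ge\gamma_0. \tag{10}$$

Both hold after start-up. At a measurement, (10) and $R(d)\le T$ give

$$q+M\tau_d\ge\gamma_0-m'(T-\tau_d)+c+(m+m')(T-\tau_d)_+\ge Q(T-\tau_d).$$

Hence $\sigma\le\tau_d$, and so $\sigma\le\tau$. On $[0,\sigma]$, the left side of (10) has derivative at least $m'-m'q/Q(R(d))\ge0$. On $[\sigma,\tau]$, (8) gives $R(d)\ge(T-t)_+$ and $q\ge\gamma_0-m'(T-t)_+$. Thus (10) persists. By (7),

$$J(T,\tau)/Q(T)\ge\kappa\tau(1-M\tau/\gamma_1)\ge\kappa\tau/2, \tag{11}$$

so Lemma 2 gives $\sigma'\le\epsilon$, completing the induction. At contact, $\gamma_0\le q\le\gamma$, which implies $\dot h\in[\gamma_1,\gamma_2]$.

By (9) and (11), only $O(1)$ waits have $\tau=\epsilon$. The middle expression in (11) increases on $[0,\epsilon]$, so every other wait gives both

$$z'\le(1-\kappa\omega/2)z\qquad\text{and}\qquad z'\le\lambda_d^{-1}z(1+Kz).$$

The first inequality bounds the sum of the values of $z$. The second then gives $z=O(\lambda_d^{-n})$ after $n$ such waits. Since $z>c/(m+m')$ before contact, the upper bound follows.

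Second, consider any successful policy. Its trailing run lasts at least $R(d_0)$, because $R(d)$ decreases at rate at most one in $\mathcal S$. By Lemma 1, the state at time $t_f-s$, for $s\ge c$, satisfies

$$q=\gamma_0+O(s),\qquad d=\gamma_1s+O(s^2). \tag{12}$$

Suppose a blind interval of length $\tau$ starts there, with $K_1c\le s\le s_1$ for a large constant $K_1$ and a small constant $s_1$. Continue from this state in two ways, with $(\xi,\eta)\equiv(0,0)$ and with $(\xi,\eta)\equiv(0,A)$. By (12), both runs make contact after time $\kappa s+O(s^2)$. Let $\hat t$ be the earlier of these two times. By Lemma 1, the two values of $q$ at $\hat t$ differ by at most $c+O(s^2)$.

On the other hand, their difference grows at rate $A$ while the runs receive the same input. For our range of $s$, this forces $\tau<\hat t$. After time $\tau$, the difference decreases at rate at most $m+m'$. Therefore

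$$A\tau-(m+m')(\hat t-\tau)\le c+O(s^2),$$

which gives $s-\tau\ge s/\lambda_d-O(s^2+c)$. The measurements divide the range $s\in[K_1c,s_1]$ into blind intervals. Applying Lemma 3 to their endpoints gives the lower bound. ∎

That is, each additional measurement asymptotically permits a margin smaller by the factor $\lambda_d$, regardless of gravity. When $b>0$, this requires choosing the measurement times online.

**Corollary 1.** *Suppose the assumptions of Theorem 1 hold and $b>0$. A successful policy whose measurement times are fixed in advance takes $\Omega(1/c)$ measurements on some run.*

*Proof.* Start from (12) with $s$ small and fixed. For each $p\in[\gamma_1+B/3,\gamma_1+2B/3]$, the disturbance $\xi(t)=q(t)-p$ is admissible and causes contact exactly $d/p$ later, whatever $\eta$ is. Suppose the last $\Delta\le d/p$ units of time contain no measurement. Using $\eta=0$ or $\eta=A$ there gives values of $q(t_f)$ that differ by $A\Delta$, so $\Delta\le c/A$ by Lemma 1. As $p$ varies, the contact times fill an interval whose length is bounded below. This interval must contain $\Omega(1/c)$ measurement times. ∎

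### 3) Landing

Now let $\gamma_1=0$, so that $\gamma=B+c$. The condition $\dot h\ge0$ holds automatically at first contact. The function $J$ no longer depends on $B$, and we define

$$\psi_c(T)=\max_{\tau\ge0}J(T,\tau).$$

By scaling and (7),

$$\psi_c(T)=c^2\psi_1(T/c),\qquad \frac{(c+mT)^2}{4M}\le\psi_c(T)\le\frac{(c+mT)^2}{2A}. \tag{13}$$

Moreover, $\psi_c$ is nondecreasing, since $\partial_TJ\ge Q(T-\sigma^*)-Q(T-\tau)\ge0$ for $T\ne\tau$.

**Lemma 4.** *Suppose a measured state in $\mathcal S$ has $d>0$ and $q-B\ge A\sigma$. The barrier input, with each wait chosen to maximize $J(T,\cdot)$, achieves landing with at most*

$$V(T)=\int_0^T\frac{\gamma+2ms}{\psi_c(s)}\,ds$$

*further measurements.*

*Proof.* For $\tau\ne T$, we have $\partial_\tau J=q^*-B-(A+m\mathbf 1_{\tau<T})\sigma^*$. A maximizer $\tau$ is positive, and its one-sided optimality conditions give

$$A\sigma^*\le q^*-B\le(m+A)\sigma^*\le M\tau. \tag{14}$$

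The function $t\mapsto Q(T-t)-B-(M+A)t$ is strictly decreasing. It is nonpositive at $\tau$ by (14), and nonnegative at $\sigma$ by hypothesis. Hence $\sigma\le\tau$, and Lemma 2 applies.

At the next measurement, $q'-B\ge A\sigma^*\ge A\sigma'$, so the hypothesis persists. Also $T'>0$, and so $V(T)-V(T')\ge(T-T')Q(T)/\psi_c(T)\ge1$. Since each wait is finite and the run stays in $\mathcal S$, landing occurs within the stated count. ∎

The lower bounds face an extra difficulty. A policy may let the faster runs land during a blind interval, and then use inputs that would have been unsafe for them. The next lemma limits what this can gain.

Fix a successful policy and a blind interval that ends before contact, and shift it to $[0,\tau]$. Start the leader from the state at time $0$, and define

$$y_\alpha(t)=d^L(t)+Bt+\tfrac12\alpha t^2,\qquad 0\le\alpha\le A.$$

Until its first zero, $y_\alpha$ is the distance along the run with $\xi\equiv B$ and $\eta\equiv\alpha$ on this interval. In particular, $y_A>0$ is the trailing run.

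**Lemma 5.** *Suppose the interval starts at phase $T$, and $y_0$ has a first zero $t^*\le\tau$.*

*(i) If $2c/t^*\le\alpha\le A$, then $y_\alpha>0$ on $[0,\tau]$.*

*(ii) If the leader stays in $\mathcal S$ on $[0,t^*]$, then $\gamma T\le ct^*+c^2/(2M)$.*

*Proof.* Let $\beta(t)=-2y_0(t)/t^2$, so that $y_\alpha=(\alpha-\beta)t^2/2$. This function is continuously differentiable on $(0,\tau]$, is less than $A$, and is negative before $t^*$. Let $E\subset[t^*,\tau]$ be the set of times at which $\beta$ first reaches some level $\alpha\ge0$. At such a time the run $y_\alpha$ makes contact, so Lemma 1 gives $0\le t^2\dot\beta/2=-\dot y_\alpha\le\gamma-B=c$. Since $\beta(E)=[0,\max\beta]$,

$$\max\beta\le\int_E|\dot\beta|\,dt\le\int_{t^*}^\tau\frac{2c}{t^2}\,dt<\frac{2c}{t^*},$$

which proves (i).

Next, if $d\le0$ and $B\le q\le\gamma$, then (5) gives $G(d/\gamma,q)\ge d-c^2/(2M)$. By (4), the phase $r$ of such a state satisfies

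$$\gamma r\le d+c^2/(2M). \tag{15}$$

This applies to the leader at $t^*$, with $d=-Bt^*$. By (6), $r\ge T-t^*$, and (ii) follows. ∎

**Lemma 6.** *Let $(d,q)\in\mathcal S$ have phase $r$, and let $(d+X,q-Y)$ have phase $S$, where $X,Y\ge0$. Then $r\le S$ and $P(r)+X\le G(S,Q(r)-Y)$.*

*Proof.* Monotonicity of $G$ gives $r\le S$. The function $p\mapsto G(S,p-Y)-G(r,p)$ has derivative $\sigma(S,p-Y)-\sigma(r,p)\ge0$ and equals $X$ at $p=q$. Evaluate it at $p=Q(r)\ge q$, where $G(r,p)=P(r)$. ∎

Both lower bounds use the following sequence. Let $T_{hi}<R(d_0)$ be a small constant, and let $T_{lo}=K_1c^2/\gamma$ with $K_1$ a large constant. By (15), the phase of the trailing run falls from above $T_{hi}$ to $T_{lo}$ before contact. Record its running minimum at each measurement, discarding repetitions and values outside $(T_{lo},T_{hi})$. This gives

$$T_{hi}=x_0>x_1>\dots>x_n=T_{lo}, \tag{16}$$

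where at least $n-1$ measurements are taken. By continuity, each pair $x_j,x_{j+1}$ consists of the initial and final phases of some blind interval that ends before contact.

**Theorem 2.** *For the system (1) with initial state (3), suppose $\gamma_1=0$ and $b=0$. Then*

$$N(c)=\frac{\ln(1/c)}{\ln\lambda_\ell}+O(1),\qquad \lambda_\ell^2=\frac{(\bar u+a)(\bar u-g+a)}{a(3\bar u-g+a)}.$$

*Proof.* Here $\gamma=c$. For $A'>0$, define

$$\Lambda(A')=\left[\frac{m+A'}{A'}\Big(1-\frac{m}{2m+M+A'}\Big)\right]^{1/2},$$

so that $\lambda_\ell=\Lambda(A)>1$. For $r\ge0$ and $x=r+c/m$, we have $Q(r)=mx$ and $2P(r)=mx^2-c^2/m$. We will use the identity

$$mx^2+A'\tau^2=\frac{mA'(x+\tau)^2+(mx-A'\tau)^2}{m+A'}. \tag{17}$$

First, we construct a policy. Let

$$z=T+\frac cm,\qquad \mu=\frac m{2m+M+A},\qquad \theta=\frac m{m+A}-\frac\mu{\lambda_\ell},$$

and note that $\mu\le\theta<1$. Perform the start-up stage with $\epsilon=q_0/M$, after which $q\ge(m+A)\sigma$. While $(1-\theta)z\ge\lambda_\ell c/m$, wait $\tau=\theta z$, which is at most $T$. The decreasing function $t\mapsto Q(T-t)-(M+m+A)t$ vanishes at $\mu z$ and is nonnegative at $\sigma$. Hence $\sigma\le\mu z\le\tau$.

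Put $\hat z=z/\lambda_\ell$ and $\hat T=\hat z-c/m$. Then $q^*=(m+A)\mu\hat z$ and $Q(\hat T)-q^*=(m+M)\mu\hat z$. Since $\mu\hat z\le\hat T$, the lower bounds in (5) are equalities at $(\hat T,q^*)$. Thus $\sigma(\hat T,q^*)=\mu\hat z$, and (17) gives

$$2G(\hat T,q^*)-2P(T-\tau)-A\tau^2=\hat z^2\big[m-(m+M)\mu^2-m(1-\mu)-(m+A)\mu^2\big]=0.$$

By (8), the next measured state has $T'\le\hat T$ and $q'\ge q^*\ge(m+A)\sigma'$. Therefore the construction can be repeated, and $z$ shrinks by a factor of at least $\lambda_\ell$ each time. When this stage ends, $T=O(c)$. Lemma 4 and (13) then complete the landing with $O(1)$ further measurements.

Second, consider any successful policy, and a blind interval from phase $T$ to phase $S$ in (16). If $y_0$ has no zero, set $\alpha=0$. Otherwise, $y_0$ is the leader and stays in $\mathcal S$ until $t^*$, so Lemma 5(ii) gives $t^*\ge T/2$. In that case set $\alpha=4c/T\le A/2$.

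By Lemma 5(i), in both cases $y_\alpha$ is a run without contact on $[0,\tau]$. By Lemma 1 and (6), its final phase satisfies $r>0$ and $r\ge T-\tau$. Put

$$A'=A-\alpha,\qquad x=r+c/m,\qquad z'=S+c/m,\qquad p=mx-A'\tau.$$

Lemma 6 with $X=A'\tau^2/2$ and $Y=A'\tau$, together with (5) and (17), gives

$$\frac{mA'(x+\tau)^2}{m+A'}+\frac{p^2}{m+A'}+\frac{(mz'-p)^2}{m+M}\le mz'^2.$$

By the Cauchy–Schwarz inequality, the second and third terms sum to at least $m^2z'^2/(2m+M+A')$. Consequently,

$$z\le x+\tau\le\Lambda(A')z'\le\lambda_\ell z'(1+Kc/z).$$

Lemma 3, applied to the sequence (16) shifted by $c/m$, gives the lower bound. ∎

Next, we show that any unmatched disturbance destroys this logarithmic law.

**Theorem 3.** *For the system (1) with initial state (3), suppose $\gamma_1=0$ and $b>0$. Then*

$$N(c)=\frac{2bI}{c}+O\big(\ln(1/c)\big),\qquad I=\int_0^\infty\frac{ds}{\psi_1(s)}\in(0,\infty),$$

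*where $I$ depends only on $\bar u$, $g$, and $a$.*

*Proof.* By (13), $\int_0^\infty ds/\psi_c=I/c$ is finite, and $\int_0^Ts\,ds/\psi_c=O(\ln(1/c))$ for $T=O(1)$. The upper bound therefore follows from the start-up stage with $\epsilon=(q_0-B)/M$ and Lemma 4.

For the lower bound, consider a blind interval from phase $T$ to phase $S<T$ in (16), and let $\bar t=2\sqrt{P(T)/A}$. For $K_1$ large, $\bar t\ge4c/A$. At the start of the interval $d>0$, so $L<P(T)$, and (5) gives $q\ge B-O(\sqrt T)$. For $T_{hi}$ small, we thus have $P(T)\le2\gamma T$ and $q^L>0$ on $[0,\min\{\tau,\bar t\}]$.

First, we claim that the leader is in $\mathcal S$ at each time $t\le\min\{\tau,\bar t\}$ such that $y_0>0$ on $[0,t)$. By continuity, we may assume $t>0$ and $y_0(t)>0$. For $\vartheta\in[0,t]$, take $\eta=0$, with $\xi=B$ until time $\vartheta$ and $\xi=0$ afterwards. The resulting distance is positive up to $\vartheta$ and then decreases. If it is positive at $t$, this path is therefore a run, with $q=q^L$. As $\vartheta$ varies, its distance at $t$ takes every value in $(d^L(t)_+,y_0(t)]$. The claim follows from Lemma 1.

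Second, we show that $y_0>0$ on all of $[0,\tau]$. Suppose it has a first zero $t^*$. If $t^*>\bar t$, then Lemma 5(i) with $\alpha=A/2$ gives

$$P(S)\ge y_A(\tau)>A\tau^2/4>P(T),$$

contradicting $S<T$. If $t^*\le\bar t$, then the claim and Lemma 5(ii) give

$$\gamma T\le2c\sqrt{2\gamma T/A}+c^2/(2M),$$

contradicting $\gamma T\ge K_1c^2$ for $K_1$ large.

It follows that $A\tau^2/2<y_A(\tau)\le P(S)$, so $\tau\le\bar t$. The leader therefore stays in $\mathcal S$ throughout, and its final phase satisfies $r\ge T-\tau$ by (6). Define

$$\Psi(\rho)=G(S,Q(\rho)-A\tau)-P(\rho)-B\tau-\tfrac12A\tau^2.$$

Lemma 6 gives $\Psi(r)\ge0$, while $\Psi(S-\tau)=J(S,\tau)\le\psi_c(S)$. For $\rho\ne0$,

$$\Psi'(\rho)=-Q(\rho)+m\,\sigma(S,Q(\rho)-A\tau)\,\mathbf 1_{\rho>0}.$$

The last term matters on $[S-\tau,r]$ only if $r>0$. In that case $\Psi(r)\ge0$ implies $B\tau\le P(S)$, so the term is at most $m(mS+A\tau)/M\le K_2S$. Here $K_2$ is independent of $T_{hi}\le1$, so we may require $K_2T_{hi}<B$. Integrating $\Psi'$ over $[S-\tau,r]$, whose length is at least $T-S$, gives

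$$(T-S)(\gamma-K_2S)\le\psi_c(S).$$

Since $\psi_c$ is nondecreasing, $\int_S^T(\gamma-K_2s)\,ds/\psi_c(s)\le1$. Summing over (16),

$$n\ge\int_{T_{lo}}^{T_{hi}}\frac{\gamma-K_2s}{\psi_c(s)}\,ds=\frac{BI}c+O\big(\ln(1/c)\big).$$

The last step uses (13), by which $\int\gamma\,ds/\psi_c$ is $O(1)$ over both $[0,T_{lo}]$ and $[T_{hi},\infty)$. ∎

Physically, the unmatched disturbance can reduce the closing rate of a safe lander to $O(c)$ within a distance of order $c$ from the surface. Crossing this layer takes a time of order one, and the matched disturbance erases such a closing rate in a time of order $c$. A positive $\gamma_1$ prevents this stall.

**Remark 1.** The constant $I$ is elementary. Set $c=1$ and

$$s_0=\frac1{M+A},\quad k_0=\frac{M}{2A(M+A)},\quad k_1=\frac{(m+A)(2m+M+A)}{m+M},\quad k_2=\frac{m(M+A)}{2(m+M+A)}.$$

The function $J(s,\cdot)$ is concave on each of $\tau\le s$ and $\tau\ge s$. The first piece has a stationary point when $s\ge s_a=1/(k_1-m)$, with value $(1+ms)^2/(2k_1)$. The second has one when $s\le s_b=(m+A)/(Ak_1)$, with value $k_0+k_2(s-s_0)_+^2$. We have $s_0<s_a<s_b$, and the difference of the two values is a quadratic that changes sign once on $(s_a,s_b)$, say at $s^*$. Thus $\psi_1$ equals the second value below $s^*$ and the first above it, and

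$$I=\frac{2A}M+\frac{\arctan\big((s^*-s_0)\sqrt{k_2/k_0}\big)}{\sqrt{k_0k_2}}+\frac{2k_1}{m(1+ms^*)}.$$

**Remark 2.** A policy that succeeds for some $c\le0$ also succeeds for every $c>0$, which Theorems 1–3 rule out. Under (3), a positive feasibility margin is therefore necessary for any bounded measurement budget.

### 4) Varying Gravity

The three orders of growth persist under small changes in the drift.

**Corollary 2.** *Replace $g$ in (1) by $g+\delta(t,h,v)$, where $\delta$ is locally Lipschitz and $|\delta|<\bar\delta<\min\{a,m\}$ whenever $0\le d\le d_0$. Require successful policies to keep $d\le d_0$, and suppose (3) holds with $a$ replaced by $a+\bar\delta$. Then $N(c)$ is bounded below by the expression in the applicable theorem with $a-\bar\delta$ in place of $a$, and above by that with $a+\bar\delta$.*

*Proof.* In our policies, every wait after start-up ends with $q^*\ge B$. Since $q^L-At$ rises until time $\sigma$ and then falls, $q\ge B$ at all times, and $d$ never increases. Treating $\delta$ as part of the matched disturbance gives the upper bound. Conversely, the disturbance $w_u=w-\delta$ with $|w|\le a-\bar\delta$ reproduces the runs of (1) with bound $a-\bar\delta$. Any successful policy is therefore successful for that system too. ∎

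## IV. Examples

We evaluate the constants using the thrust and disturbance bounds of the two examples in [1]. The figures below are leading terms for small $c$. They are not measurement counts for the wider margins simulated there.

The first example is a radial descent to Ceres, with $g\approx0.276$, $\bar u=0.5$, and $a=0.025$ (all in m/s²), and $b=0.01$ m/s. Gravity varies by less than $0.0012$ m/s² over the final kilometer, as Corollary 2 permits. With $\gamma_1=0.1$ m/s, Theorem 1 gives $\lambda_d=4.8$, so each tenfold reduction of the margin costs about $1.5$ measurements. With $\gamma_1=0$ and the unmatched disturbance removed, Theorem 2 gives $\lambda_\ell\approx2.04$, or about $3.2$ measurements. With $\gamma_1=0$ and $b=0.01$ m/s, Remark 1 gives $I\approx1.95$. The leading term of $N$ is then about $39$ at $c=1$ mm/s and $390$ at $c=0.1$ mm/s.

The second example is docking in low Earth orbit, where we keep only the docking axis and neglect Coriolis coupling. Here $g=0$, $\bar u=0.082$ m/s², $a=0.002$ m/s², $b=0.001$ m/s, and $\gamma_1=0.07$ m/s. Theorem 1 gives $\lambda_d\approx19.4$, so a tenfold reduction of the margin asymptotically costs less than one measurement.

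## V. Conclusion

We have found, with sharp leading constants, the number of exact measurements needed for guaranteed single-axis docking and landing from a safe, closing initial state as the feasibility margin vanishes. The count is logarithmic except for landing under an unmatched disturbance, where it is inversely proportional to the margin. In every case, it suffices to steer the fastest possible trajectory along the boundary of the CBF safe set and to choose the measurement times well. Open questions include the effect of measurement noise and delay, and the additional cost of lateral and attitude tolerances.
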